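# Inverse-distance weights are critical for subgroup recovery in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized fusion finds latent subgroups in a functional linear model by shrinking the pairwise differences of subject-specific coefficient functions. When the subjects are sites in the plane, each pair has been weighted by the inverse of its distance $d$. In this paper, we determine how weights $d^{-\gamma}$ affect the global minimizer of the objective when each of $n$ grid sites gives one response. The exponent $\gamma=1$ turns out to be critical. For $\gamma<1$, which includes equal weights, a positive fraction of the sites is misclassified at every tuning. For $\gamma=1$ and polygonal subgroups that meet at unequal angles, the subgroups are recovered, but the smallest attainable error is $\exp\{-(1+o(1))\sqrt{\pi a\log n}/\sigma\}$. Here $\sigma$ is the noise level and $a$ is an explicit function of the angles and the coefficient functions. For $\gamma$ slightly above 1 the error is polynomially small, with an exponent that approaches the minimax value when the spline dimension grows slowly.

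*Keywords:* Functional linear regression, Global minimizer, Minimax concave penalty, Spatial weights, Subgroup analysis

*2020 MSC:* Primary 62H30, Secondary 62R10

## 1. Introduction

Monitoring networks record curves at many locations, and the effect of a curve on a scalar outcome may change from one region to another. The functional linear model [2] accommodates such changes if each subject has its own coefficient function:

$$
y_i=\int_0^T X_i(t)\beta_i(t)\,dt+\epsilon_i,\qquad i\in\{1,\ldots,n\}. \tag{1}
$$

The $\beta_i$ take a small number of distinct values, which define unknown subgroups. Yao et al. [18] fitted this model as a finite mixture. Sun, Liu and Wang [15] adapted the concave pairwise fusion of Ma and Huang [12], which does not require the number of subgroups. See [14] for generalized responses.

In the air quality study of [15], the subjects are monitoring stations and the pair $(i,j)$ receives the weight $1/d_{ij}$, where $d_{ij}$ is the distance between the stations. The fitted subgroups are geographical regions. The theory in [15] is written for equal weights, and asserts that the oracle estimator, which is computed from the true labels, is a local minimizer. Wang et al. [17] obtained a result of the same kind for spatially weighted fusion with vector covariates. Their only requirement on the weights is a positive lower bound within subgroups. Results of this kind do not distinguish among rates of decay, and they do not describe the estimator obtained by minimizing the objective. Other spatial versions of fusion use spanning trees [10, 11] or exponentially decaying weights [5].

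The closest work on global minimizers concerns scalar signals on graphs. Fan and Guan [6] proved risk bounds for edge-weighted $\ell_0$ penalties, and Yu et al. [19] built on their estimator to recover partitions. The bounds in [6] are proportional to the penalty paid by the true signal. With inverse-distance weights, a bound of that form gives only a logarithmic rate, and it does not show that the fitted values coincide within a subgroup.

In this article, we ask how fast the weights must decay for the minimizer to recover the subgroups. The choice $1/d_{ij}$ lies exactly on the threshold. Separating two sites costs an amount proportional to the *square* of their weight, and $d^{-2}$ is the borderline non-integrable kernel in the plane. We prove inconsistency below the threshold and a polynomial rate above it. At the threshold we find the error together with the constant in its exponent.

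Some of the tools come from analysis. The continuum counterpart of the critical penalty is the $0$-fractional perimeter [4], and non-integrability of a kernel is known to yield compactness [8]. One step of our proof adapts the idea of calibrations for nonlocal perimeters [1, 13].

Section 2 describes the estimator and states the results. Section 3 works out two examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methods

### 2.1. Penalized fusion estimation with distance weights

Let $n=L^2$, and let the sites $s_1,\ldots,s_n$ be the centers of the cells of the regular $L\times L$ grid on $[0,1]^2$. Write $|\cdot|$ for the Euclidean norm and $d_{ij}=|s_i-s_j|$. The sites form subgroups $\mathcal G_1,\ldots,\mathcal G_K$. For $i\in\mathcal G_k$ we have $\beta_i=\xi_k$, and we write $k(i)=k$.

Let $B=(B_1,\ldots,B_p)$ be the B-spline basis of order $q$ with equally spaced knots on $[0,T]$. Put $H_i=(\int X_iB_1,\ldots,\int X_iB_p)$ and $(G_0)_{sl}=\int B_s''B_l''$. The objective of [15] is

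$$
Q(\theta)=\frac12\sum_{i=1}^n(y_i-H_i\theta_i)^2+\frac{\lambda_1}2\sum_{i=1}^n\theta_i^\top G_0\theta_i+\sum_{i<j}\rho_\tau(|\theta_i-\theta_j|,\omega_{ij}\lambda_2), \tag{2}
$$

where $\theta_i\in\mathbb R^p$, $\lambda_2>0$, and $\rho_\tau(t,\lambda)=\int_0^t(\lambda-x/\tau)_+\,dx$ is the minimax concave penalty [20]. We take $\omega_{ij}=d_{ij}^{-\gamma}$ with $0\le\gamma<3/2$. The largest penalty that a pair can pay is

$$
J_{ij}=\frac{\kappa}{n\,d_{ij}^{2\gamma}},\qquad\text{where }\kappa=\frac{n\tau\lambda_2^2}{2}.
$$

We use $\kappa$ as the tuning parameter.

Throughout, $\hat\theta$ denotes a global minimizer of (2). Two sites are in the same estimated subgroup when their fitted vectors are equal. The misclassification error is therefore

$$
\operatorname{Err}(\theta)=\frac1n\min_{\alpha_1,\ldots,\alpha_K\ \text{distinct}}\#\{i:\theta_i\ne\alpha_{k(i)}\}.
$$

We call minimizing vectors $\alpha_k$ the *matched values*, and we call site $i$ *misclassified* if $\theta_i\neq\alpha_{k(i)}$. A small error requires most of each true subgroup to be fused exactly.

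**Remark 1.** A global minimizer exists, although $Q$ is not coercive. For a set $E$ of pairs, impose $|\theta_i-\theta_j|\le\tau\omega_{ij}\lambda_2$ on $E$, and replace the penalty by $J_{ij}$ outside $E$. The infimum of $Q$ is the least of the infima of these finitely many problems. On each connected component of $E$, the differences range over a compact set. The common shift solves a least squares problem whose value is continuous in the differences. Hence each infimum is attained.

### 2.2. Statistical properties

Write $\|f\|_X^2=\mathrm E(\int X_1f)^2$ and $\Delta_{kl}=\|\xi_k-\xi_l\|_X^2$. We use the following conditions.

(C1) The $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$. The $X_i$ are i.i.d. with a fixed law and are independent of the errors.

(C2) The number $K\ge2$ and the functions $\xi_k\in C^2[0,T]$ are fixed, and $\Delta_{kl}>0$ for $k\ne l$.

(C3) For a constant $C_1$, we have $\|X_1\|_2\le C_1$, and $\mathrm E\exp\{(\int X_1f)^2/(C_1\|f\|_X)^2\}\le2$ whenever $\|f\|_X>0$.

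(C4) The square is the union of fixed regions $R_1,\ldots,R_K$ with disjoint interiors. Each is a nonempty finite union of closed nondegenerate polygons, and $s_i\in R_{k(i)}$.

(C5) The constants $q\ge4$ and $\tau>0$ are fixed, $p\to\infty$, $p\le n^{1/2}$, $\lambda_1\ge0$ and $\lambda_1p^3=O(1)$.

Condition (C3) holds for orthonormal expansions with square-summable coefficients and i.i.d. bounded centered scores. No lower bound on the eigenvalues of the covariance operator is needed. Condition (C5) allows the smoothing parameter of [15], provided $p=O(\lambda_1^{-1/3})$. Theorems 1 and 3 need only the following consequence of (C4).

(C4′) There are constants $c,C>0$ such that $|\mathcal G_k|\ge cn$ for all $k$ and, for every $r>0$, at most $Cnr$ sites lie within distance $r$ of a site of another subgroup.

We write "w.h.p." for "with probability tending to one".

**Theorem 1.** *Let $0\le\gamma<1$. Under (C1)–(C3), (C4′) and (C5), there is $c>0$ such that w.h.p. $\operatorname{Err}(\hat\theta)\ge c$ for all $\lambda_2>0$ and all global minimizers.*

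The bound is simultaneous in $\lambda_2$, so it covers every data-driven choice of this parameter.

The critical case depends on the geometry. Under (C4), the set $I=\bigcup_k\partial R_k$, which includes the boundary of the square, is a finite union of edges that meet only at their endpoints. We call these endpoints vertices. Let $\varphi_k(z)$ be the total angle that $R_k$ occupies at the vertex $z$, and define

$$
a=\min\Big\{\frac{\Delta_{kl}}{\varphi_l(z)-\varphi_k(z)}:\ z\text{ a vertex},\ \varphi_l(z)>\varphi_k(z)>0\Big\}.
$$

Thus $a<\infty$ as soon as two regions meet somewhere at unequal angles. Put

$$
\psi_n=\min\Big\{\frac a\kappa,\ \frac{\pi\kappa\log n}{\sigma^2}\Big\}.
$$

**Theorem 2.** *Let $\gamma=1$. Suppose that (C1)–(C5) hold and $a<\infty$, and fix $\eta>0$.*

*(i) If $\kappa=\kappa_n$ is deterministic and $\psi_n/\log\log n\to\infty$, then w.h.p. every global minimizer satisfies*

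$$
e^{-(1+\eta)\psi_n}\le\operatorname{Err}(\hat\theta)\le e^{-(1-\eta)\psi_n},
$$

*and its matched values satisfy $\max_k\|B\alpha_k-\xi_k\|_X\le\eta$.*

*(ii) W.h.p., for all $\lambda_2>0$ and all global minimizers,*

$$
\operatorname{Err}(\hat\theta)\ge\exp\{-(1+\eta)\sqrt{\pi a\log n}/\sigma\}.
$$

The choice $\kappa=\sigma\{a/(\pi\log n)\}^{1/2}$ gives $\psi_n=\sqrt{\pi a\log n}/\sigma$, so the two parts match. The corresponding $\lambda_2$ is of order $n^{-1/2}(\log n)^{-1/4}$. The best error tends to zero faster than every power of $1/\log n$ and more slowly than every power of $1/n$.

The two terms of $\psi_n$ correspond to two kinds of mistakes. A single site can leave its subgroup at a cost of about $\pi\kappa\log n$, and it does so when $\epsilon_i^2/2$ is larger. Sites within distance $r$ of a vertex can join a region with a wider angle. This saves about $\kappa(\varphi_l-\varphi_k)\log(1/r)$ per site in the penalty and costs $\Delta_{kl}/2$ per site in the fit. The upper bound shows that no other mechanism contributes to the exponent.

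**Theorem 3.** *Let $1<\gamma<3/2$ and $\kappa=(p/n)^{\gamma-1}(\log n)^5$, and fix $\eta>0$. Under (C1)–(C3), (C4′) and (C5), w.h.p. every global minimizer satisfies*

$$
\operatorname{Err}(\hat\theta)\le(p/n)^{3/2-\gamma}(\log n)^{3/(\gamma-1)},
$$

*and its matched values satisfy $\max_k\|B\alpha_k-\xi_k\|_X\le\eta$.*

This tuning involves no unknown quantity. If $p=n^{o(1)}$, the weights $d_{ij}^{-1-\delta}$ give an error of at most $n^{-1/2+\delta+o(1)}$.

**Remark 2.** No procedure improves on the order $n^{-1/2}$ uniformly under (C4′), by a standard argument in boundary estimation [9]. Label the rows below the middle row by 1 and those above it by 2, and label the middle row by independent fair coins. Then (C4′) holds with fixed constants. When the error is small, the matched values are the majority values on the two known halves, so the procedure yields a guess for each random label. Each of these $n^{1/2}$ labels affects only one response, through a bounded shift, and is guessed wrongly with probability bounded away from zero.

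## 3. Examples

### 3.1. Example 1: two subgroups

Let $R_1=[1/4,3/4]^2$, and let $R_2$ be the closure of the rest of the square. The angles at a corner of $R_1$ are $\pi/2$ and $3\pi/2$, so $a=\Delta_{12}/\pi$. With $p=n^{o(1)}$, the theorems give the following errors.

| Weights | Error at the best tuning |
|---|---|
| $1$ or $d_{ij}^{-0.99}$ | bounded away from zero |
| $d_{ij}^{-1}$ | $\exp\{-(1+o_p(1))\sqrt{\Delta_{12}\log n}/\sigma\}$ |
| $d_{ij}^{-1.01}$ | at most $n^{-0.49+o(1)}$ |

These statements are asymptotic. The logarithmic factor in Theorem 3 is large when $\gamma$ is close to 1.

### 3.2. Example 2: three subgroups

Let $R_1$ be the lower half of the square, and let $R_2,R_3$ be the two upper quadrants. Unequal positive angles occur only at the center, where they are $\pi,\pi/2,\pi/2$. With inverse-distance weights, the best error is

$$
\exp\big\{-(1+o_p(1))\sqrt{2\min(\Delta_{12},\Delta_{13})\log n}/\sigma\big\}.
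$$

The exponent does not involve $\Delta_{23}$, even when $\xi_2$ and $\xi_3$ are the closest pair.

## 4. Conclusion

With one response per site, the decay of the weights decides whether the global minimizer of the fusion objective recovers the subgroups. In the plane, inverse distance is the slowest power decay that works. Its error is governed by large residuals and by the corners of the regions, and a slightly faster decay makes the error polynomially small.

The results concern global minimizers, a regular grid and Gaussian errors. They do not say whether the ADMM algorithm of [15] finds such a minimizer. We have not determined the exact rate for $\gamma>1$, or the rate at $\gamma=1$ when $a=\infty$.

## Appendix

Appendix A sets the notation. Appendix B proves the theorems from seven lemmas, which are stated and proved in Appendix C.

### A. Notation and basic facts

Constants $c,C>0$ do not depend on $n$ or $\lambda_2$, and $n$ is always large. A pair is *internal* if its sites belong to the same true subgroup, and *crossing* otherwise.

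**The penalty.** Let $\rho_{ij}$ be the penalty of the pair $(i,j)$ at $\theta$, and let $P(\theta)=\sum_{i<j}\rho_{ij}$. Put

$$
t_{ij}=\tau\lambda_2\omega_{ij}=(2\tau J_{ij})^{1/2},\qquad t_0=\tau\lambda_2/2,\qquad \chi_{ij}=\min(1,|\theta_i-\theta_j|).
$$

Then $\rho_{ij}=J_{ij}$ when $|\theta_i-\theta_j|\ge t_{ij}$. By concavity and $\omega_{ij}\ge1/2$,

$$
J_{ij}\ge\rho_{ij}\ge J_{ij}\min\Big(1,\frac{|\theta_i-\theta_j|}{t_{ij}}\Big)\ge\frac{\kappa}{4n}\min\Big(1,\frac{|\theta_i-\theta_j|}{t_0}\Big). \tag{A.1}
$$

Let $D(\theta)$ be the sum of the last expression over the internal pairs. Comparison with an integral gives

$$
\max_i\sum_{j\ne i}J_{ij}\le
\begin{cases}C\kappa,&\gamma<1,\\ \kappa(\pi\log n+C),&\gamma=1.\end{cases} \tag{A.2}
$$

**The loss.** Let $\ell_i(\alpha)=\frac12(y_i-H_i\alpha)^2+\frac12\lambda_1\alpha^\top G_0\alpha$. We have $|H_i|\le C$, and $G_0$ is banded with entries $O(p^3)$. By (C5), $\ell_i^{1/2}$ is therefore $C$-Lipschitz.

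Define the seminorm $|v|_\Sigma^2=\mathrm E(H_1v)^2+\lambda_1v^\top G_0v$, which is at most $C|v|^2$. For $i\in\mathcal G_k$, let $\alpha_k^*$ minimize $\mathrm E\ell_i$, and put $\theta_i^*=\alpha_k^*$ and $\ell_i^*=\ell_i(\alpha_k^*)$. Then

$$
e_k(\alpha):=\mathrm E\{\ell_i(\alpha)-\ell_i^*\}=\tfrac12|\alpha-\alpha_k^*|_\Sigma^2 .
$$

A $C^2$ function is a uniform limit of splines with bounded second derivatives [3], and $\lambda_1\to0$. Hence

$$
\|B\alpha_k^*-\xi_k\|_X\to0,\qquad\lambda_1\alpha_k^{*\top}G_0\alpha_k^*\to0,\qquad|\alpha_k^*-\alpha_l^*|_\Sigma^2\to\Delta_{kl}. \tag{A.3}
$$

By (C3), the residual $y_i-H_i\theta_i^*$ is $\epsilon_i$ plus an independent variable whose sub-Gaussian norm tends to zero. Therefore

$$
\mathrm E\ell_i^*\to\sigma^2/2,\qquad \mathrm Ee^{t\ell_i^*}\le C_t\quad\text{for each fixed }0<t<\sigma^{-2}. \tag{A.4}
$$

W.h.p. $\max_i\ell_i^*\le C\log n$ and $Q(0)=\frac12\sum_i y_i^2\le Cn$. We use these two bounds without further comment.

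**Truncation.** Let $M=\log\log n$. For $i\in\mathcal G_k$, put

$$
f_i(\alpha)=\min\{\ell_i(\alpha)-\ell_i^*,M\},\qquad \bar f_k=\mathrm Ef_i,\qquad g_i=f_i-\bar f_k .
$$

For $g:\mathbb R^p\to\mathbb R$, let $\|g\|$ be the larger of $\sup|g|$ and the Lipschitz constant of $g$ for the metric $\min(1,|\alpha-\alpha'|)$. The function $f_i$ takes values in $[-\ell_i^*,M]$, and its Euclidean Lipschitz constant is at most $C(\ell_i^*+M)^{1/2}$. Thus

$$
\|f_i\|\le\ell_i^*+M,\qquad \|g_i\|\le A_i:=\ell_i^*+3M .
$$

Since $Q(\hat\theta)\le Q(\theta^*)$,

$$
\sum_i\bar f_{k(i)}(\hat\theta_i)+\sum_ig_i(\hat\theta_i)+P(\hat\theta)-P(\theta^*)\le0. \tag{A.5}
$$

**Cutoff functions.** Fix a small $\zeta>0$, and let

$$
w_k(\alpha)=\min\{1,(2-|\alpha-\alpha_k^*|_\Sigma/\zeta)_+\},\qquad u_i=1-w_{k(i)}(\theta_i).
$$

By (A.3) the $w_k$ have disjoint supports, so $u_i\ge\sum_{l\ne k(i)}w_l(\theta_i)$. By (A.1), for every $k$,

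$$
\rho_{ij}\ge J_{ij}|w_k(\theta_i)-w_k(\theta_j)|\quad\text{whenever }t_{ij}\le c\zeta. \tag{A.6}
$$

**Contraction.** Given $\alpha\in\mathbb R^p$ and $0<\varrho\le1$, let $\Phi(v)=v-\Pi(v-\alpha)$, where $\Pi$ is the projection onto $\{|v|\le\varrho\}$. The map $\Phi$ is 1-Lipschitz and moves each point by at most $\varrho$. It sends the closed ball of radius $\varrho$ about $\alpha$ to $\alpha$.

Apply $\Phi$ to every $\hat\theta_i$. No $\rho_{ij}$ increases. Since $\sum_i\ell_i(\hat\theta_i)\le Q(0)$, the loss increases by at most $C\varrho\sum_i\ell_i(\hat\theta_i)^{1/2}+Cn\varrho^2\le Cn\varrho$. By optimality,

$$
P(\hat\theta)-P(\Phi\hat\theta)\le Cn\varrho. \tag{A.7}
$$

### B. Proofs of Theorems 1, 2 and 3

#### Proof of Theorem 1

Suppose that $\operatorname{Err}(\hat\theta)$ is below a small constant. By Lemma 6, $\kappa\le C$. Then (A.2) gives $\max_i\sum_jJ_{ij}\le C_2$ for a constant $C_2$. Apply Lemma 5 with a constant $x\ge1$ such that $x^2>4C_2$. It shows that w.h.p. every such minimizer has $\operatorname{Err}(\hat\theta)>c\exp\{-(x+1)^2/(2\sigma^2)\}$. ∎

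#### Proof of Theorem 2: the upper bound

The assumption on $\psi_n$ gives $\kappa\to0$ and $M=o(\kappa\log n)$. Also $\psi_n\le C\sqrt{\log n}$. Since $t_{ij}\le(2\tau\kappa)^{1/2}\to0$, every pair satisfies (A.6) and $\rho_{ij}\ge J_{ij}\chi_{ij}$. Take $\eta<1/4$, and put

$$
N=ne^{-(1-3\eta)\psi_n},\qquad \bar r=\exp\{-(\log n)^{2/3}\}.
$$

Let $\delta_i$ be the distance from $s_i$ to $I$, and let $r_i$ be its distance to the nearest vertex. Call a site *deep* if $\delta_i\ge2\bar r$, and call a pair *short* if $d_{ij}\le\bar r$. At most $Cn\bar r$ sites are not deep, and $n\bar r\log n=o(N)$.

*Step 1: the short pairs absorb the noise.* For $n^{-1/2}\ll r<r'$, let

$$
Z(r,r')=\sum_{v\in L^{-1}\mathbb Z^2,\ r\le|v|\le r'}\frac1{n|v|^2}=2\pi\log(r'/r)+O(1).
$$

Let $W(r,r')$ be the symmetric stochastic matrix whose off-diagonal entries are $J_{ij}\mathbf 1\{r\le d_{ij}\le r'\}/\{\kappa Z(r,r')\}$. We use

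$$
W=W(n^{-1/2}/\bar r,\ \bar r),\qquad W'=W(n^{-1/8},n^{-1/16}).
$$

Both have zero diagonal entries at deep sites. The normalizing constant of $W$ is $Z=(1-o(1))\pi\log n$.

By Lemma 3, for every $\theta$,

$$
\sum_i(Wg)_i(\theta_i)-\sum_ig_i(\theta_i)\le(1-\eta)\sum_{\text{short}}\rho_{ij}+\sum_{i<j}W_{ij}\{A_i+A_j-(1-\eta)\kappa Z\}_+ .
$$

Use $x_+\le e^{tx}/t$, independence, and (A.4) with $t=(1-\eta)/\sigma^2$. The expectation of the last sum is at most

$$
Cn\exp\{6tM-(1-\eta)^2\kappa Z/\sigma^2\}=o(N),
$$

so this sum is $o_p(N)$.

For a deep site $i$, we have $W_{ij}\le\bar r^2$ for all $j$. Jensen's inequality and (A.4) give $\mathrm E\exp(t\bar r^{-2}\sum_jW_{ij}\ell_j^*)\le C^{1/\bar r^2}$. By Markov's inequality and a union bound, w.h.p. $\|(Wg)_i\|\le4M$ at all deep sites. At the other sites this norm is at most $C\log n$. Since $W'_{ij}\le CJ_{ij}/(\kappa\log n)$ for $i\ne j$, a second use of Lemma 3 gives

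$$
\sum_i(W'Wg)_i(\theta_i)-\sum_i(Wg)_i(\theta_i)\le o(1)\sum_{\text{short}}\rho_{ij}+Cn\bar r\log n .
$$

For a deep site $i$, the entries in row $i$ of $W'W$ are at most $\max_jW'_{ij}\le n^{-3/4}$. By Lemma 2 and $p\le n^{1/2}$, w.h.p. $\|(W'Wg)_i\|\le Cn^{-1/8}(\log n)^2$ at all deep sites. At the other sites we again use the bound $C\log n$. Altogether, uniformly in $\theta$,

$$
\sum_ig_i(\theta_i)\ge-(1-\eta/2)\sum_{\text{short}}\rho_{ij}-o_p(N). \tag{B.1}
$$

*Step 2: a lower bound for the remaining penalty.* Let $c_{ij}=1-d_{ij}/2$ for internal pairs and $c_{ij}=1$ for crossing pairs. Since $t_{ij}=2t_0/d_{ij}$, (A.1) gives

$$
\sum_{i<j}(1-c_{ij})\rho_{ij}\ge D(\theta).
$$

Let $\mathcal P$ consist of the following ordered pairs $(i,j)$ of deep sites:

- the internal pairs with $\delta_j\ge2\delta_i$;
- every crossing pair, taken once and ordered so that $\delta_j\ge\delta_i$.

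In both cases $d_{ij}\ge\max(\delta_i,\delta_j/2)$. In particular, no pair in $\mathcal P$ is short. Apply (A.6) with the function $w_{k(j)}$. It gives

$$
\rho_{ij}\ge J_{ij}(u_i-u_j)\quad\text{for internal pairs},
$$

$$
\rho_{ij}-J_{ij}\ge-J_{ij}\{u_j+w_{k(j)}(\theta_i)\}\quad\text{for crossing pairs}.
$$

Multiply by $c_{ij}$ and sum over $\mathcal P$. Define

$$
F_{il}=\sum\{J_{ij}:j\in\mathcal G_l,\ d_{ij}\ge\delta_i\}.
$$

By Lemma 4(a), the total weight of $-u_j$, from the pairs in which $j$ comes second, is at most $C\kappa$. By Lemma 4(a) and $\sum_jd_{ij}J_{ij}\le C\kappa$, the total weight of $u_i$, from the pairs in which $i$ comes first, is at least $F_{i,k(i)}-C\kappa$. For $l\ne k(i)$, the total weight of $-w_l(\theta_i)$ is at most $F_{il}$.

The crossing pairs outside $\mathcal P$ contribute at most $Cn\bar r\log n$ to $P(\theta^*)$. Since $u_i\ge\sum_{l\ne k(i)}w_l(\theta_i)$, we obtain

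$$
P(\theta)-P(\theta^*)\ge D(\theta)+(1-\bar r)\sum_{\text{short}}\rho_{ij}-\sum_{i\text{ deep}}T_i-o(N), \tag{B.2}
$$

where

$$
T_i=\sum_{l\ne k(i)}w_l(\theta_i)(F_{il}-F_{i,k(i)})+C\kappa u_i .
$$

*Step 3: comparison with the risk.* Let $r_*=\exp\{-(1-\eta)a/(2\kappa)\}$. Consider a deep site $i\in\mathcal G_k$ with $r_i\ge r_*$. If $r_i$ is below a suitable constant, then $\varphi_k(z)>0$ at its nearest vertex $z$. Otherwise $\log(1/r_i)$ is bounded. In both cases, Lemma 4(c) and the definition of $a$ give

$$
F_{il}-F_{ik}\le(1-\eta)\Delta_{kl}/2+C\kappa,\qquad l\ne k.
$$

Choose $\zeta$ small in terms of $\eta$. If $w_l(\theta_i)>0$ for some $l\ne k$, then Lemma 1 and (A.3) give $\bar f_k(\theta_i)\ge(1-\eta/2)\Delta_{kl}/2$. If there is no such $l$, then $T_i=C\kappa u_i$, while Lemma 1 gives $\bar f_k(\theta_i)\ge\zeta^2u_i/3$. Thus $\bar f_k(\theta_i)-T_i\ge cu_i$, where $c$ depends on $\eta$ and $\zeta$.

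The inequality $\bar f_{k(i)}(\theta_i)\ge\zeta^2u_i/3$ holds at every site. The deep sites with $r_i<r_*$ contribute at most $C(nr_*^2+1)\log n=o(N)$ to $\sum_iT_i$. Inserting (B.1) and (B.2) in (A.5), we find that w.h.p. every global minimizer satisfies

$$
D(\hat\theta)+\sum_iu_i\le N.
$$

Since $\kappa\ge1/\log n$, we have $N=o(n\kappa)$. Lemma 7 gives $\operatorname{Err}(\hat\theta)\le e^{-(1-4\eta)\psi_n}$, and together with (A.3) it gives $\|B\alpha_k-\xi_k\|_X\le2\zeta+o(1)$. Both $\eta$ and $\zeta$ can be arbitrarily small. ∎

#### Proof of Theorem 2: the lower bounds

Let $b=b_n$ be deterministic, with $b/\log\log n\to\infty$ and $b=O(\sqrt{\log n})$. We show that w.h.p., for every $\lambda_2$ and every global minimizer,

$$
\operatorname{Err}(\hat\theta)\le e^{-b}\quad\Longrightarrow\quad b\le(1+o_p(1))\min\Big\{\frac a\kappa,\frac{\pi\kappa\log n}{\sigma^2}\Big\}, \tag{B.3}
$$

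where the $o_p(1)$ term does not depend on $\lambda_2$ or $\hat\theta$. Taking $b=(1+\eta)\psi_n$ then proves the lower bound in (i). The minimum in (B.3) never exceeds $\sqrt{\pi a\log n}/\sigma$, so taking $b=(1+\eta)\sqrt{\pi a\log n}/\sigma$ proves (ii).

Suppose that $\operatorname{Err}(\hat\theta)\le e^{-b}$, with matched values $\alpha_k$.

*Step 1: single sites.* In Lemma 5, choose $x$ so that its error threshold equals $e^{-b}$. Then $x^2/2=(1+o(1))\sigma^2b$. By (A.2), $\pi\kappa\log n\ge(1-o(1))\sigma^2b$, which is one half of (B.3). In particular, $\kappa\ge1/\log n$. Lemma 6 now gives $\kappa\le C$ and $|\alpha_k-\alpha_l|\ge c\kappa$ for $k\neq l$.

*Step 2: the matched values are consistent.* Put $r=e^{-b/2}\log n$. Call a pair *irregular* if it contains a misclassified site, or if it is a crossing pair with $d_{ij}<n^{-1/2}\log n$. By (A.2) and (C4′),

$$
\sum_{\text{irregular}}J_{ij}\le C(ne^{-b}+n^{1/2}\log n)\log n=o(nr^2). \tag{B.4}
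$$

Every other crossing pair has $t_{ij}\le(2\tau\kappa)^{1/2}/\log n=o(\kappa)$, so its penalty at $\hat\theta$ equals $J_{ij}$. Hence $P(\theta^*)-P(\hat\theta)\le o(n)$, and (A.5) gives $\sum_if_i(\hat\theta_i)\le o(n)$.

Replacing $\hat\theta_i$ by $\alpha_{k(i)}$ changes this sum by at most $Cne^{-b}\log n=o(n)$. Lemma 2, with uniform weights on each $\mathcal G_k$, yields $\sum_k|\mathcal G_k|\bar f_k(\alpha_k)\le o(n)$. By Lemma 1,

$$
\max_k|\alpha_k-\alpha_k^*|_\Sigma=o(1). \tag{B.5}
$$

*Step 3: moving a corner.* Let $(z,k,l)$ attain the minimum that defines $a$. Put $S=\{i\in\mathcal G_k:|s_i-z|\le r\}$. This set is deterministic, and $|S|\asymp nr^2\ge p$. Let $S'$ consist of the correctly classified sites of $S$. Change the value on $S'$ from $\alpha_k$ to $\alpha_l$.

We first bound the change in the loss. Chebyshev's inequality gives

$$
\sum_{S}\ell_i^*=|S|\{\sigma^2/2+o_p(1)\},\qquad\sum_{S}\ell_i(\alpha_l^*)=|S|\{(\sigma^2+\Delta_{kl})/2+o_p(1)\}.
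$$

Also $\sum_{S\setminus S'}\ell_i^*\le Cne^{-b}\log n=o(|S|)$.

W.h.p. $\sum_S(H_iv)^2\le C|S|\,\mathrm E(H_1v)^2$ for all $v$. Indeed, by (C3) the inequality fails for a fixed $v$ with probability at most $2^{|S|}e^{-C|S|/C_1^2}$. Up to a factor 4, it suffices to check a $1/2$-net of $\{v:\mathrm E(H_1v)^2=1\}$ for this seminorm, and there is such a net with at most $5^p$ points.

Now $(\sum_{S'}\ell_i)^{1/2}$ is the norm of an affine function. By the triangle inequality and (B.5), its values at $\alpha_k$ and $\alpha_l$ differ from those at $\alpha_k^*$ and $\alpha_l^*$ by $o(|S|^{1/2})$. The loss therefore increases by at most $|S|\{\Delta_{kl}/2+o_p(1)\}$.

Next consider a pair $(i,j)$ that is not irregular and has $i\in S'$. Its penalty increases by at most $J_{ij}$ if $j\in\mathcal G_k\setminus S$. It decreases by $J_{ij}$ if $j\in\mathcal G_l$. In all other cases it does not increase. By (B.4), the total change in the penalty is at most

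$$
\sum_{i\in S}\Big(\sum_{j\in\mathcal G_k\setminus S}J_{ij}-\sum_{j\in\mathcal G_l}J_{ij}\Big)+o(|S|).
$$

For a lattice displacement $v$ with $0<|v|\le3r$, at most $Cnr|v|$ pairs with this displacement have one site inside and one site outside the disc of radius $r$ about $z$. Hence the sites $j\in\mathcal G_k\setminus S$ with $|s_j-z|\le2r$ contribute at most

$$
C\kappa r\sum_{0<|v|\le3r}|v|^{-1}\le C\kappa nr^2.
$$

For $|s_j-z|>2r$ we apply Lemma 4(b), and we discard the remaining negative terms. Optimality of $\hat\theta$ gives

$$
\kappa\big[\{\varphi_l(z)-\varphi_k(z)\}\log(1/r)-C\big]\le\Delta_{kl}/2+o_p(1).
$$

Since $\log(1/r)=(1-o(1))b/2$, it follows that $\kappa b\le a+o_p(1)$. This completes the proof of (B.3). ∎

#### Proof of Theorem 3

Put $h=(p/n)^{1/2}$ and $h_1=h(\log n)^{3/(\gamma-1)}$. Then $\kappa h_1^{2-2\gamma}=1/\log n$. Let $\delta_i'\ge1/L$ be the distance from $s_i$ to the nearest site of another subgroup.

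*Step 1: the noise.* Let $2^{m_0}\le L<2^{m_0+1}$. For $0\le m\le m_0$, let $W^{(m)}$ be the matrix that averages over the half-open dyadic squares of side $2^{-m}$. Each square contains at least $n4^{-m-1}$ sites. Let $W^{(m_0+1)}$ be the identity. Then $W^{(m)}W^{(m+1)}=W^{(m)}$.

By Lemma 2 and $\max_iA_i\le C\log n$, w.h.p.

$$
\|(W^{(m)}g)_i\|\le C(\log n)^2\min(1,h2^m)\quad\text{for all }i\text{ and }m.
$$

Apply Lemma 3 with the matrix $W^{(m)}$ to the functions $W^{(m+1)}g$, and sum over $m\le m_0$. Two sites share a square of level $m$ only if $2^m\le\sqrt2/d_{ij}$. Hence

$$
\sum_ig_i(\theta_i)\ge-Cnh(\log n)^2-\sum_{i<j}V_{ij}\chi_{ij},\qquad V_{ij}=\frac{C(\log n)^2\min(1,h/d_{ij})}{n\,d_{ij}^2}.
$$

Since $\min(1,x)\le x^{2\gamma-2}$, we have $V_{ij}\le CJ_{ij}/(\log n)^3$. Also $V_{ij}\le C(\log n)^2$, so $V_{ij}^2\le CJ_{ij}/\log n$. On the other hand, (A.1) gives

$$
\rho_{ij}\ge\min\{J_{ij},(J_{ij}/(2\tau))^{1/2}\}\chi_{ij}.
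$$

Thus $V_{ij}\chi_{ij}\le\rho_{ij}/2$, and we use this bound for the internal pairs. For the crossing pairs, (C4′) gives

$$
\sum_{\text{crossing}}V_{ij}\le Ch(\log n)^2\sum_i1/\delta_i'\le Cnh(\log n)^3\le nh_1 .
$$

*Step 2: the crossing pairs.* Let $F_i=\sum_{j\notin\mathcal G_{k(i)}}J_{ij}$. Since $\gamma>1$, we have $F_i\le C\kappa(\delta_i')^{2-2\gamma}$. By (C4′) and $\gamma<3/2$,

$$
\sum_{i:\,\delta_i'\le h_1}F_i\le Cn\kappa h_1^{3-2\gamma}\le nh_1.
$$

If $\delta_i'>h_1$, then $F_i\le C/\log n$. A crossing pair of two such sites has $t_{ij}=o(1)$, so (A.6) gives $\rho_{ij}\ge J_{ij}(1-u_i-u_j)$. Therefore

$$
\sum_{\text{crossing}}\rho_{ij}-P(\theta^*)\ge-nh_1-\frac{C}{\log n}\sum_iu_i .
$$

Insert both steps in (A.5), and use $\bar f_{k(i)}(\hat\theta_i)\ge\zeta^2u_i/3$ and (A.1). This gives $D(\hat\theta)+\sum_iu_i\le Cnh_1$, where $C$ depends on $\zeta$. Here $\kappa\to0$, $n\kappa\to\infty$, $h_1=o(\kappa)$ and $(n\kappa)^{-1/2}\le h_1/\kappa$. By Lemma 7,

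$$
\operatorname{Err}(\hat\theta)\le Ch_1/\kappa=Ch^{3-2\gamma}(\log n)^{3/(\gamma-1)-5},
$$

and $\|B\alpha_k-\xi_k\|_X\le2\zeta+o(1)$. This proves the theorem. ∎

### C. Lemmas

**Lemma 1.** *Uniformly in $\alpha$, $\bar f_k(\alpha)\ge(1-o(1))\min\{e_k(\alpha),M^{1/3}\}$.*

*Proof.* Let $i\in\mathcal G_k$, $Y=\ell_i(\alpha)-\ell_i^*$ and $e=e_k(\alpha)=\mathrm EY$. Expand the quadratic $\ell_i$ about $\alpha_k^*$. The Cauchy–Schwarz inequality, (C3), (A.3) and (A.4) give $\mathrm EY^2\le Ce(1+e)$.

We use $\min(x,M)\ge x-x^2/(4M)$. If $e\le M^{1/3}$, then $\bar f_k(\alpha)\ge e\{1-C(1+e)/M\}$. If $e>M^{1/3}$, put $t=M^{1/3}/e$. Since $Y\ge-\ell_i^*$, we have $\min(Y,M)\ge\min(tY,M)-\ell_i^*$. Hence $\bar f_k(\alpha)\ge M^{1/3}-CM^{-1/3}-C$. ∎

**Lemma 2.** *For every deterministic $\nu\in\mathbb R^n$, with probability at least $1-n^{-3}$,*

$$
\Big\|\sum_i\nu_ig_i\Big\|\le Cp^{1/2}(\log n)^2|\nu| .
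$$

*Proof.* Regard $f_i(\alpha)$ as a function of $(H_i,y_i,\ell_i^*)$. Consider the class formed by these functions and by the quotients $\{f_i(\alpha)-f_i(\alpha')\}/\min(1,|\alpha-\alpha'|)$. It has envelope $\ell_i^*+M$.

Each member has the form $xf_i(\alpha)-x'f_i(\alpha')$. Its subgraph is described by a bounded number of polynomial inequalities of bounded degree in the $2p+2$ parameters $(\alpha,\alpha',x,x')$. A class of sets with such a description has VC dimension $O(p)$ [7, Theorem 2.2]. By [16, Theorem 2.6.7], for every probability measure, the $L^2$ covering number at radius $\delta<1$ times the norm of the envelope is at most $(C/\delta)^{Cp}$.

Apply this to the empirical measure with masses proportional to $\nu_i^2$. Symmetrization and Dudley's chaining bound give, for $s\ge2$,

$$
\Big(\mathrm E\Big\|\sum_i\nu_ig_i\Big\|^s\Big)^{1/s}\le C(p+s)^{1/2}\Big[\mathrm E\Big\{\sum_i\nu_i^2(\ell_i^*+M)^2\Big\}^{s/2}\Big]^{1/s}\le C(p+s)^{1/2}(s+M)|\nu| .
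$$

The last step uses Minkowski's inequality and (A.4). Take $s=\log n$ and apply Markov's inequality. ∎

**Lemma 3.** *Let $W$ be a symmetric stochastic matrix. For any functions $g_1,\ldots,g_n$, write $(Wg)_i=\sum_jW_{ij}g_j$. Then, for every $\theta$,*

$$
\sum_i(Wg)_i(\theta_i)-\sum_ig_i(\theta_i)\le\sum_{i<j}W_{ij}(\|g_i\|+\|g_j\|)\chi_{ij}.
$$

*Proof.* The left side equals $\sum_{i,j}W_{ij}\{g_j(\theta_i)-g_j(\theta_j)\}$. ∎

**Lemma 4.** *Let $\gamma=1$ and assume (C4). Let $\delta_i$, $r_i$ and $F_{il}$ be as in the proof of Theorem 2.*

*(a) For every $i$ and $h\ge1/L$, we have $\sum\{J_{ij}:\delta_j\le2h,\ d_{ij}\ge h/2\}\le C\kappa$.*

*(b) If $z$ is a vertex, $4/L\le r\le\sqrt2$ and $|s_i-z|\le r$, then for every $l$,*

$$
\sum\{J_{ij}:j\in\mathcal G_l,\ |s_j-z|>2r\}=\kappa\{\varphi_l(z)\log(1/r)+O(1)\}.
$$

*(c) If $i\in\mathcal G_k$ is deep, $z$ is a vertex nearest to $s_i$, and $l\ne k$, then*

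$$
F_{il}-F_{ik}\le\kappa\big[\{\varphi_l(z)-\varphi_k(z)\}\log(1/r_i)+C\big].
$$

*Proof.* (a) For $r\ge h/2$, at most $Cnhr$ sites have $\delta_j\le2h$ and $d_{ij}\le r$. Sum over dyadic ranges of $d_{ij}$.

In (b) and (c), we may replace each sum by $\kappa$ times the integral of $|x-s_i|^{-2}$ over the corresponding subset of the region, with an error of $O(\kappa)$. Indeed, the cells that meet $I$ are handled by (a), and the cells that meet a bounding circle contribute $O(\kappa)$. The oscillation of the integrand on the other cells contributes at most $C\kappa\sum_j(nLd_{ij}^3)^{-1}\le C\kappa$.

(b) In a fixed disc about $z$, the region $R_l$ is a cone of total angle $\varphi_l(z)$. For $|x-z|>2r$, we have $|x-s_i|^{-2}=|x-z|^{-2}\{1+O(r/|x-z|)\}$. Integrate in polar coordinates about $z$.

(c) Two distinct edges are either disjoint or meet at a vertex at a positive angle. Hence there is $c\in(0,1)$, depending only on the regions, such that the disc of radius $cr_i$ about $s_i$ meets at most one edge. This disc contains no vertex. So at least half of every circle about $s_i$ inside it lies in $R_k$, and the disc makes a nonpositive contribution to the difference of the two integrals.

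The sites with $|s_j-z|>2r_i$ have $d_{ij}>r_i\ge\delta_i$ and are covered by (b). The remaining sites have $cr_i<d_{ij}\le3r_i$ and contribute $O(\kappa)$. ∎

**Lemma 5.** *There is $c>0$ with the following property. Let $x=x_n\ge1$ be deterministic, with $x^2=o(\log n)$. Then w.h.p. every $\lambda_2$ that admits a global minimizer with $\operatorname{Err}(\hat\theta)\le c\exp\{-(x+1)^2/(2\sigma^2)\}$ satisfies*

$$
\max_i\sum_{j\ne i}J_{ij}\ge(1-o(1))x^2/2 .
$$

*Proof.* Let $v=\alpha_1^*-\alpha_2^*$. By (A.3), $\lambda_1v^\top G_0v\to0$ and $\mathrm E(H_iv)^2\to\Delta_{12}$. By (C3) and the Paley–Zygmund inequality, $\Pr(|H_iv|\ge c')\ge c'$ for some $c'>0$. For $i\in\mathcal G_1$, define the event

$$
E_i(\alpha)=\{|H_iv|\ge c',\ |\epsilon_i|\le x+1,\ |y_i-H_i\alpha|\ge x\}.
$$

Given $X_i$, the last two requirements hold if $|\epsilon_i|\in[x,x+1]$ and $\epsilon_i$ has the sign of $\int X_i\xi_1-H_i\alpha$. Thus, for every $\alpha$,

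$$
\Pr\{E_i(\alpha)\}\ge c''\exp\{-(x+1)^2/(2\sigma^2)\}=n^{-o(1)}.
$$

These events form a class of VC dimension $O(p)$. Their frequencies in $\mathcal G_1$ therefore differ from their probabilities by $O_p\{(p/n)^{1/2}\}=O_p(n^{-1/4})$, uniformly in $\alpha$. If $c$ is small, it follows that $E_i(\alpha_1)$ occurs at some correctly classified site $i\in\mathcal G_1$. There $\ell_i(\hat\theta_i)\ge x^2/2$ and $|y_i|\le Cx$.

Replace $\hat\theta_i$ by $\{y_i/(H_iv)\}v$. The new residual is zero, so the new loss is at most $Cx^2\lambda_1v^\top G_0v=o(x^2)$. The penalty increases by at most $\sum_{j\neq i}J_{ij}$. Optimality gives the claim. ∎

**Lemma 6.** *There are constants $c,C>0$ such that every global minimizer with $\operatorname{Err}(\hat\theta)\le c$ satisfies either $n\kappa\le C$, or*

$$
\kappa\le C\min(1,|\alpha_k-\alpha_l|)\quad\text{for all }k\ne l.
$$

*Proof.* If $c$ is small, each matched value is taken by a fixed positive fraction of the sites. Let $t=|\alpha_k-\alpha_l|>0$. By (A.1) and $\kappa/t_0=n\lambda_2$, the penalty between the sites with values $\alpha_k$ and $\alpha_l$ is at least $c'n\min(\kappa,n\lambda_2t)$.

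This penalty is at most $Q(0)\le Cn$. If $t\le1$, the contraction with center $\alpha_l$ and radius $t$ removes it, so by (A.7) it is at most $Cnt$. Hence

$$
\min(\kappa,n\lambda_2t)\le C'\min(1,t).
$$

If $n\lambda_2=(2n\kappa/\tau)^{1/2}$ exceeds $C'$, the minimum on the left must be $\kappa$. ∎

**Lemma 7.** *Let $\kappa\to0$, $n\kappa\to\infty$ and $N=o(n\kappa)$. If a global minimizer satisfies $D(\hat\theta)+\sum_iu_i\le N$, then*

$$
\operatorname{Err}(\hat\theta)\le C\{N/(n\kappa)+(n\kappa)^{-1/2}\},
$$

*and its matched values satisfy $|\alpha_k-\alpha_k^*|_\Sigma<2\zeta$.*

*Proof.* Fix $k$. Since $D(\hat\theta)\le N$, some $j\in\mathcal G_k$ has

$$
\sum_{i\in\mathcal G_k}\min(1,|\hat\theta_i-\hat\theta_j|/t_0)\le CN/\kappa.
$$

So $S=\{i\in\mathcal G_k:|\hat\theta_i-\hat\theta_j|\le t_0/4\}$ contains all but $CN/\kappa=o(n)$ sites of $\mathcal G_k$. Distances between the values on $S$ are at most $t_0/2\le1$. On this range each penalty has slope at least $\lambda_2/4$.

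Let $m=\lceil C'/\lambda_2\rceil$, where $C'$ is a large constant. Since $n\lambda_2\to\infty$, we have $m\le|S|/4$. We count the values $\hat\theta_i$, $i\in S$, with multiplicity. Among the closed balls centered at one of these values and containing at least half of them, choose one with the least radius $\mu$, and call its center $\alpha$. Let $\varrho$ be the least radius of a closed ball about $\alpha$ that contains at least $|S|-m$ values.

We claim that $\varrho=0$. Suppose otherwise, and apply the contraction with center $\alpha$ and radius $\varrho$.

*Case $\mu\le\varrho/2$.* At least $|S|/2$ values lie within $\varrho/2$ of $\alpha$. By the minimality of $\varrho$, more than $m$ values lie at distance at least $\varrho$ from $\alpha$. The distance between a value of the first kind and one of the second kind decreases by at least $\varrho/2$.

*Case $\mu>\varrho/2$.* The ball of radius $\varrho$ contains at least $3|S|/4$ values. By the minimality of $\mu$, each of them is farther than $\varrho/2$ from more than $|S|/2$ values. At least $|S|/4\ge m$ of the latter also lie in the ball. All these distances become zero.

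In both cases the sum of the pairwise distances on $S$ decreases by at least $m|S|\varrho/8$. Hence $P$ decreases by at least $\lambda_2m|S|\varrho/32$. For large $C'$ this contradicts (A.7), which proves the claim.

Thus all but $C(N/\kappa+1/\lambda_2)$ sites of $\mathcal G_k$ share one value $\alpha_k$. Since $\sum_iu_i=o(n)$, we have $w_k(\alpha_k)>0$. It follows that $|\alpha_k-\alpha_k^*|_\Sigma<2\zeta$ and that the $\alpha_k$ are distinct. They are the matched values, and $1/(n\lambda_2)\le C(n\kappa)^{-1/2}$ gives the stated bound. ∎
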